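\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lcm}{lcm}

\title{Markov bases of contingency tables given conditionals:\\ how often a lattice basis suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contingency tables that share a sample size and exact conditional frequencies $P(A|B)$ are governed by one linear Diophantine equation, with an unknown for each of the $J$ levels of $B$. Slavkovi\'c, Zhu and Petrovi\'c conjectured that this equation has a Markov basis of $J-1$ moves, the least possible number. Classical examples rule this out in general. We determine how often it is true.

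Fix $I\ge2$, $J\ge3$ and $K\ge1$. Among the $I\times J\times K$ tables with total at most $N$ and positive $B$ margin, the proportion satisfying the conjecture has exact order $N^{1-J/2}$ if $J<2I$, order $N^{1-I}\log^2N$ if $J=2I$, and order $N^{1-I}\log N$ if $J>2I$. The proof also gives the order of the number of complete intersection numerical semigroups of fixed embedding dimension, counted by largest generator or by Frobenius number, and shows that almost all of them are free. Two natural relaxations do not rescue the conjecture: (1) requiring connectivity only for large sample sizes admits no new tables, and (2) all but a vanishing proportion of tables need at least $\frac12\exp(2\lfloor\sqrt J/e\rfloor)$ moves. The last bound holds for every generic monomial curve in $J$-space.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \cite{SZP}, the space of tables with given conditional frequencies and sample size is split into spaces of tables with given margins. A Markov basis, in the sense of \cite{DS}, then consists of elementary moves that preserve the margin and further moves that pass from one margin to another. The authors conjecture that the second set can be taken to be a lattice basis (their Conjecture 3.3), and deduce a formula for the size of the whole basis (their Conjecture 3.4).

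These statements cannot hold for every table. They assert that certain monomial curves are complete intersections, and every monomial curve arises from some table. A curve in three-space can need three equations \citep{Herzog}, and one in four-space can need arbitrarily many \citep{Bresinsky}. Such examples do not say whether the conjecture is useful for most tables, for a few, or after a modest weakening. We therefore consider the following question.

\begin{problem}\label{prob}
For what proportion of tables does the conjecture hold? Does it become typically true if only large sample sizes are considered, or if polynomially many moves are allowed?
\end{problem}

We keep the setting of \cite{SZP}. A table $(s_{ijk})$ cross-classifies variables $A,B,C$ with $I,J,K$ levels, and a subscript $+$ denotes summation. All totals $s_{+j+}$ are positive, and the frequencies $c_{ij}=s_{ij+}/s_{+j+}$ are known exactly. Let $m_j$ be the least common denominator of $c_{1j},\dots,c_{Ij}$. By their Theorem 2.1, the margins compatible with these frequencies and with a sample size $N$ are $s_{ij+}=c_{ij}m_jx_j$, where $x$ runs over the positive integer solutions of
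\begin{equation}\label{eq:dioph}
m_1x_1+\dots+m_Jx_J=N .
\end{equation}
We call $m=(m_1,\dots,m_J)$ the \emph{coefficient vector} of the table. A \emph{move} is an element of $L_m=\{u\in\Z^J:m\cdot u=0\}$. A \emph{Markov basis} of $m$ is a set of moves which, used with either sign, connects every fiber $\{y\in\N^J:m\cdot y=t\}$. Equivalently, it connects the positive solutions of \eqref{eq:dioph} for every $N$. Let $\mu(m)$ be its least size. Always $\mu(m)\ge J-1$, and the conjecture is that equality holds.

Throughout, $I\ge2$, $J\ge3$ and $K\ge1$ are fixed. We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if also $g\ll f$, with constants depending on $I,J,K$. Let $\mathcal T_N$ be the set of tables with total at most $N$ and positive $B$ margin, and put
\begin{equation}\label{eq:psi}
\Psi(N)=\begin{cases}
N^{1-J/2}&\text{if }J<2I,\\
N^{1-I}\log^2(2N)&\text{if }J=2I,\\
N^{1-I}\log(2N)&\text{if }J>2I.
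\end{cases}
\end{equation}

Our main result, Theorem~\ref{thm:main}, is that the conjecture holds for a proportion $\asymp\Psi(N)$ of $\mathcal T_N$. Section~\ref{sec:implications} adds three results. (1) We find the order of the number of complete intersection numerical semigroups of fixed embedding dimension. (2) We show that restricting to large sample sizes leaves the proportion unchanged. (3) We prove a lower bound, superpolynomial in $J$, that applies to every generic coefficient vector and hence to almost every table. Section~\ref{sec:examples} has examples and Section~\ref{sec:conclusions} lists what remains open. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{The Tables for Which a Lattice Basis Suffices}\label{sec:main}

The number $\mu(m)$ is the minimal number of generators of the toric ideal of $m$ \citep{DS}, so we call $m$ a \emph{complete intersection} if $\mu(m)=J-1$. The structure of these vectors was found by \cite{Delorme}. Less is known about their number. For $J=3$ they correspond to symmetric semigroups, which \cite{Fel} finds to be asymptotically negligible in his study of Arnold's problems. \cite{AGS} enumerate complete intersections of small genus by computer. We know of no earlier determination of the order of growth for $J\ge3$.

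\subsection{Coefficient vectors and gluing trees}

We first check that the two conjectures of \cite{SZP} concern the same tables. Their constraint matrix $M$ has as integer kernel the arrays $u$ with $u_{+++}=0$ and $u_{ij+}=c_{ij}u_{+j+}$.

\begin{lemma}\label{lem:equiv}
A minimal Markov basis of $M$ has $\mu(m)+(K-1)IJ$ elements.
\end{lemma}

\begin{proof}
The toric ideal of $M$ is homogeneous and contains the $(K-1)IJ$ independent linear forms $p_{ijk}-p_{ij1}$. Dividing by them lowers the number of generators by $(K-1)IJ$ and reduces to $K=1$. The vector $b_j=(c_{ij}m_j)_i$ is integral and primitive, so the kernel now consists of the arrays with columns $v_jb_j$, where $v\in L_m$. Write column $j$ of a nonnegative array as $r_j+y_jb_j$, with $r_j\ge0$ and $y_j\in\N$ as large as possible. The move given by $v$ is applicable exactly when $y+v\ge0$, and it fixes every $r_j$. Thus the Markov bases of $M$ and of $m$ correspond.
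\end{proof}

Consider a rooted binary tree with leaves $1,\dots,J$, and identify each node $v$ with the set of leaves below it. Let $d_v=\gcd(m_j:j\in v)$, and let $\Gamma_v=\langle m_j:j\in v\rangle$ be the additive monoid generated by these coefficients. We call the tree a \emph{gluing tree} for $m$ if every internal node $v$, with children $v'$ and $v''$, satisfies
\begin{equation}\label{eq:glue}
D_v:=\lcm(d_{v'},d_{v''})\in\Gamma_{v'}\cap\Gamma_{v''}.
\end{equation}
The next theorem is due to \citet[Proposition 9]{Delorme}; for the series see also \cite{AGO}. We include the short arguments needed to allow redundant coefficients, which do occur in tables.

\begin{theorem}\label{thm:delorme}
A vector $m$ of positive integers is a complete intersection if and only if it has a gluing tree. In that case every node $w$ satisfies
\begin{equation}\label{eq:hilbert}
H_w(z):=\sum_{\gamma\in\Gamma_w}z^\gamma
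=\frac{\prod_{u\subseteq w}(1-z^{D_u})}{\prod_{j\in w}(1-z^{m_j})},
\end{equation}
where $u$ runs over internal nodes.
\end{theorem}

\begin{proof}
If no coefficient is generated by the others, the existence of the tree is Delorme's theorem. If, say, $m_J\in\langle m_1,\dots,m_{J-1}\rangle$, then deleting $m_J$ eliminates one variable and one generator of the ideal, and splitting off the leaf $J$ satisfies \eqref{eq:glue}. Induction gives a tree for every complete intersection.

Conversely, assume \eqref{eq:glue}. The pairs in $\Gamma_{v'}\times\Gamma_{v''}$ with a given sum form an arithmetic progression with step $(D_v,-D_v)$. Counting the first term of each progression gives $H_v=(1-z^{D_v})H_{v'}H_{v''}$. Moreover, Markov bases for $v'$ and $v''$ extend to one for $v$ by a single move, which trades a representation of $D_v$ in $\Gamma_{v'}$ for one in $\Gamma_{v''}$.
\end{proof}

The vector $m$ is \emph{free} \citep{BC} if it has a gluing tree whose internal nodes form a chain. After reordering the levels of $B$, its Markov basis is then triangular, like the lattice basis that \citet[Lemma 2.4]{SZP} obtain from the Euclidean algorithm.

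\subsection{Counting complete intersections: upper and lower bounds}

Large denominators arise from more tables than small ones when $I>2$. To account for this, we put $\beta=I-1$ and give $m$ the \emph{weight} $(m_1\cdots m_J)^{\beta-1}$. Euler's function is denoted by $\phi$.

\begin{proposition}[Upper bound]\label{prop:upper}
For real $N\ge1$, the complete intersections in $[1,N]^J$ have total weight $\ll N^{\beta J}\Psi(N)$. Those that are not free have total weight $\ll N^{\beta J-1/(3J)}\Psi(N)$.
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $h_0$. For large $N$ there is a set of free vectors in $[h_0,N]^J$ of total weight $\gg N^{\beta J}\Psi(N)$, with a constant that may depend on $h_0$. Each of its members minimally generates a numerical semigroup and satisfies $\phi(m_j)\gg m_j$ for all $j$.
\end{proposition}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For the upper bound, \eqref{eq:hilbert} limits the number of ways to glue at each node. We then regroup these estimates by scale rather than by node, which turns the optimization over all trees and all sizes into a one-parameter problem.

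\subsection{The proportion of tables}

A \emph{slice} is the $I\times K$ array belonging to one level of $B$. Its \emph{denominator} is the corresponding coefficient $m_j$.

\begin{lemma}\label{lem:slices}
The number of slices with denominator $h$ and total in $[1,N]$ is $\ll N^{IK-\beta}h^{\beta-1}$. There is an $h_0=h_0(I)$ such that, for $h_0\le h\le N$, this number is $\gg(\phi(h)/h)\,N^{IK-\beta}h^{\beta-1}$.
\end{lemma}

\begin{proof}
The row sums have the form $xb$, where $b\in\N^I$ is primitive with sum $h$ and $1\le x\le N/h$. There are $O(h^{I-1})$ choices of $b$, and $O(N^{I(K-1)})$ slices with given row sums. This gives the upper bound.

For the lower bound, take $b_1,\dots,b_{I-1}$ in $[h/(2I),h/I]$, with $b_1$ prime to $h$. By inclusion and exclusion there are $\phi(h)/(2I)+O(\sqrt h)$ choices of $b_1$, hence $\gg\phi(h)h^{I-2}$ choices of $b$. Take $x$ in the upper half of its range. Every row sum is then $\gg N$, so there are $\gg N^{I(K-1)}$ slices for each pair $(b,x)$.
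\end{proof}

\begin{theorem}[Proportion of tables satisfying the conjecture]\label{thm:main}
Fix $I\ge2$, $J\ge3$ and $K\ge1$. As $N\to\infty$,
\[
\frac{\#\{\text{tables in }\mathcal T_N\text{ with }\mu(m)=J-1\}}{|\mathcal T_N|}\asymp\Psi(N).
\]
Among the tables counted in the numerator, all but a proportion $O(N^{-1/(3J)})$ have a free coefficient vector.
\end{theorem}

\begin{proof}
We have $|\mathcal T_N|\asymp N^{IJK}$. By Lemma~\ref{lem:slices}, the proportion of tables with a given coefficient vector $m$ is
\begin{equation}\label{eq:mass}
\ll N^{-\beta J}(m_1\cdots m_J)^{\beta-1}.
\end{equation}
For the vectors of Proposition~\ref{prop:lower}, applied with $N/J$ in place of $N$, the reverse inequality holds too: use slices with totals at most $N/J$. Now sum over $m$ and apply the two propositions.
\end{proof}

\begin{remark}
The change at $J=2I$ reflects two ways of being a complete intersection. In the first, all denominators have order $N$, and $\gcd(m_1,\dots,m_j)$ drops by a factor of about $N^{1/(J-1)}$ at each step. This contributes $N^{1-J/2}$. In the second, $m_1m_2$ has order $N$, so that the other denominators can lie in $\langle m_1,m_2\rangle$. This contributes $N^{1-I}\log N$. When $J=2I$, the scales between these extremes contribute as well, which produces the second logarithm.
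\end{remark}

\section{Implications for numerical semigroups and weaker conjectures}\label{sec:implications}

\subsection{Numerical semigroups}

A numerical semigroup is a submonoid of $\N$ with finite complement. Its embedding dimension is the number of its minimal generators, and its Frobenius number is the largest integer outside it. \cite{AGS} observe that nearly all complete intersections in their enumeration are free, and attribute this to the small embedding dimensions that occur there. The case $I=2$ of our count shows that free semigroups dominate in every fixed embedding dimension.

\begin{corollary}\label{cor:semigroups}
Fix $J\ge3$, and consider complete intersection numerical semigroups of embedding dimension $J$.
\begin{itemize}
\item[(a)] The number with all minimal generators at most $N$ has order $N^{5/2}$ if $J=3$, order $N^3\log^2N$ if $J=4$, and order $N^{J-1}\log N$ if $J\ge5$.
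\item[(b)] The number with Frobenius number at most $N$ has order $N^{J-1}\log N$.
\end{itemize}
In both counts, all but a proportion $O(N^{-1/(3J)})$ are free.
\end{corollary}

The proof is in Appendix~\ref{app:semigroups}.

\subsection{Large sample sizes}

One might hope that extra moves are needed only for small fibers. The next statement, proved in Appendix~\ref{app:large}, shows that exactly one extra move survives.

\begin{proposition}\label{prop:large}
The least size of a set of moves that connects the positive solutions of \eqref{eq:dioph} for all sufficiently large $N$ is $J-1$ if $m$ is a complete intersection, and $J$ otherwise.
\end{proposition}

Thus Theorem~\ref{thm:main} also gives the proportion of tables for which the large-sample form of the conjecture holds. The ideas in this proposition are known. The moves form a directed Laplacian, as in \cite{AB} and \cite{PPW}, and it is closely related to the fact that $J$ binomials define a monomial curve set-theoretically \citep{BMT}.

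\subsection{Polynomially many moves}

Following \cite{PS}, we call $m$ \emph{generic} if it has a Markov basis in which no move has a zero entry; see also \cite{BS}. For a move $u$, let $u^+$ and $u^-$ be its positive and negative parts.

\begin{theorem}\label{thm:generic}
Let $m$ be generic, and let $S$ be a nonempty proper subset of $\{1,\dots,J\}$. Every Markov basis of $m$ contains, up to sign, a move $u$ with $\supp u^+\subseteq S$ and $|\supp u^+|\ge\sqrt{|S|}$. Consequently,
\begin{equation}\label{eq:generic}
\mu(m)\ge\tfrac12\exp\bigl(2\lfloor\sqrt J/e\rfloor\bigr).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:generic}, applies a covering theorem of \cite{Shapley} to obtain moves whose positive supports intersect pairwise. A similar intersection condition underlies the triangulations of projective space by \cite{AAK}, and \cite{FPP} prove a bound of the same shape for the set systems used there.

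\begin{corollary}\label{cor:generic}
For fixed $I\ge2$, $J\ge3$ and $K\ge1$, all but a proportion $O(N^{-1/J^3})$ of the tables in $\mathcal T_N$ have a generic coefficient vector, and hence satisfy \eqref{eq:generic}.
\end{corollary}

The proof is in Appendix~\ref{app:almost}. In particular, for any polynomial $f$ and any sufficiently large fixed $J$, the proportion of tables with $\mu(m)\le f(J)$ tends to zero. This answers the last part of Problem~\ref{prob}.

\section{Examples}\label{sec:examples}

\subsection{A $2\times3\times2$ table}

Let $P(A=1|B)=(1/3,1/4,1/5)$, so that $m=(3,4,5)$. For each of three sample sizes, equation \eqref{eq:dioph} has exactly two positive solutions:
\[
\begin{array}{c|cc|c}
N&\multicolumn{2}{c|}{\text{solutions}}&\text{required move}\\\hline
20&(2,1,2)&(1,3,1)&(1,-2,1)\\
21&(4,1,1)&(1,2,2)&(3,-1,-1)\\
22&(3,2,1)&(1,1,3)&(2,1,-2)
\end{array}
\]
Three moves are therefore needed. \cite{SZP} found a similar failure for a full conditional and restricted their conjecture to partial conditionals. The restriction does not help, because $m$ depends only on the $[AB]$ margin.

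\subsection{Two $2\times4\times2$ tables}

Take $P(A=1|B=j)=1/m_j$, with two vectors that appear in \cite{AGS}. The vector $(8,12,10,9)$ is free, with Markov basis
\[
(3,-2,0,0),\qquad(1,1,-2,0),\qquad(1,0,1,-2).
\]
The vector $(10,15,14,21)$ has a gluing tree that joins $\{1,2\}$ to $\{3,4\}$, with Markov basis
\[
(3,-2,0,0),\qquad(0,0,3,-2),\qquad(2,1,-1,-1).
\]
It is not free, since no entry is redundant and any three entries have greatest common divisor $1$. By Theorem~\ref{thm:main}, tables of the first kind make up a proportion of order $N^{-1}\log^2N$, and tables of the second kind are rarer by a power of $N$.

\section{Conclusions}\label{sec:conclusions}

For every fixed format with $I\ge2$ and $J\ge3$, we have found the order of the proportion of tables on which the conjecture of \cite{SZP} holds. The proportion is polynomially small, and almost all of it comes from triangular bases.

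Our count is uniform over tables with total at most $N$. We have not treated a single prescribed total, and we have not determined leading constants. The bound \eqref{eq:generic} is informative only for large $J$, and we do not claim that it is sharp. It would be interesting to know whether every generic vector needs exponentially many moves.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\alpha=J/2-1$ and $a_+=\max(a,0)$. The three cases of \eqref{eq:psi} are $\alpha<\beta$, $\alpha=\beta$ and $\alpha>\beta$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Until the last step we count only vectors with $\gcd(m)=1$. There are $O(1)$ trees, so we fix one and count the vectors for which it is a gluing tree. The letters $u,v$ denote internal nodes.

\medskip\noindent\emph{Step 1: vectors of a given type.}
Put $n=\lfloor\log_2N\rfloor$. The \emph{type} of $m$ is the list of integers
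\[
\lambda_j=\lfloor\log_2m_j\rfloor\in[0,n],\qquad\delta_v=\lfloor\log_2D_v\rfloor .
\]
Since $D_v=d_{v'}d_{v''}/d_v$, the product of all $D_v$ telescopes to $m_1\cdots m_J$. Therefore
\begin{equation}\label{eq:balance}
\Bigl|\sum_v\delta_v-\sum_j\lambda_j\Bigr|\le J .
\end{equation}
We claim that the number of vectors of a given type is $\ll2^E$, where
\begin{equation}\label{eq:E}
E=\sum_v\Bigl(\sum_{j\in v}(\delta_v-\lambda_j)_+-\sum_{u\subsetneq v}(\delta_v-\delta_u)_+\Bigr).
\end{equation}

We have $1-e^{-y}\asymp\min(1,y)$ for $y>0$. So \eqref{eq:hilbert} gives, for every node $w$ and every $X>0$,
\begin{equation}\label{eq:growth}
|\Gamma_w\cap[0,X]|\le e\,H_w(e^{-1/X})\ll
\frac{\prod_{j\in w}\max(1,X/m_j)}{\prod_{u\subseteq w}\max(1,X/D_u)} .
\end{equation}
Choose the primitive vectors $a^w=(m_j/d_w)_{j\in w}$ from the leaves upward. At a leaf $a^w=(1)$, and at the root $a^w=m$. At an internal node,
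\[
a^v=(p\,a^{v'},\,q\,a^{v''}),\qquad p=D_v/d_{v''},\quad q=D_v/d_{v'} .
\]
Suppose that $a^{v'}$ and $a^{v''}$ have been chosen. Fix one vector $m^*$ of the given type with these two parts, and mark its data with a star. Any other such $m$ has $d_{v'}>d^*_{v'}/2$ and $D_v<2D_v^*$. Also $q\in\langle a^{v'}\rangle$ by \eqref{eq:glue}. Hence
\[
q\,d^*_{v'}\in\Gamma^*_{v'}\cap[0,4D^*_v],
\]
and likewise for $p$ and $v''$. By \eqref{eq:growth}, the binary logarithm of the number of pairs $(p,q)$ is at most the summand for $v$ in \eqref{eq:E}, plus $O(1)$. This proves the claim.

The vectors of a given type thus have total weight $\ll N^{\beta J}2^{\Phi}$, where
\[
\Phi=E+(\beta-1)\sum_j\lambda_j-\beta Jn .
\]

\medskip\noindent\emph{Step 2: one scale at a time.}
Fix a type that occurs and an integer $t\ge0$. Call a leaf \emph{low} if $\lambda_j\le t$, and an internal node \emph{low} if $\delta_v\le t$. The others are \emph{high}. Let $\rho_w$ be the number of low leaves in $w$ minus the number of low internal nodes $u\subseteq w$, and let $\rho$ be its value at the root. Since $(\delta-\lambda)_+$ counts the integers $t$ with $\lambda\le t<\delta$, we have
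\[
E=\sum_{t\ge0}E_t,\qquad E_t=\sum_{v\text{ high}}\rho_v .
\]

By \eqref{eq:glue}, each child of a low internal node contains a low leaf. Now $\rho_v$ equals $\rho_{v'}+\rho_{v''}$ if $v$ is high, and is one less if $v$ is low. Induction shows that $\rho_w\ge1$ if $w$ contains a low leaf, and $\rho_w=0$ otherwise. It follows that $\rho_w$ cannot decrease on the way to the root, so $\rho_w\le\rho$.

Let $\kappa$ be the number of low internal nodes. There are $r=J-1-\kappa$ high internal nodes and $\ell=J-\rho-\kappa$ high leaves, so
\begin{equation}\label{eq:rho}
\rho-1=r-\ell .
\end{equation}
The same identity in the subtree at $v$ shows that $\rho_v$ is at most one more than the number of high internal nodes in that subtree. List the high internal nodes so that descendants come first. The $i$th node then has $\rho_v\le\min(\rho,i+1)$. As $r\ge\rho-1$, we obtain
\begin{equation}\label{eq:Et}
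E_t\le\sum_{i=1}^r\min(\rho,i+1)=r\rho-\tau,
\end{equation}
where $\tau=\binom{\rho-1}{2}$ for $\rho\ge3$ and $\tau=0$ for $\rho\le2$.

Write $\Phi=\sum_{t\ge0}\Phi_t$, where $\Phi_t=E_t+(\beta-1)\ell-\beta J$ for $t<n$ and $\Phi_t=E_t$ for $t\ge n$. For $t\ge n$ we have $\ell=0$ and $r=\rho-1$. Substituting \eqref{eq:Et} gives
\begin{align}
\Phi_t&=J(\rho-1)-\beta\rho-\sigma_t,
&\sigma_t&\ge\tau+\kappa(\rho+\beta-1)&&(t<n),\label{eq:low}\\
\Phi_t&=\tfrac{J+2}{2}(\rho-1)-\sigma_t,
&\sigma_t&\ge r\kappa/2&&(t\ge n),\label{eq:high}
\end{align}
where the equalities define $\sigma_t$. Put $\sigma=\sum_t\sigma_t$, a nonnegative multiple of $1/2$, and
\[
\xi=\sum_v(\delta_v-n)_+=\sum_{t\ge n}(\rho-1).
\]
By \eqref{eq:rho}, the sum of $\rho-1$ over all $t\ge0$ is $\sum\delta_v-\sum\lambda_j$. So \eqref{eq:balance} yields
\begin{equation}\label{eq:sumrho}
\Bigl|\sum_{t<n}\rho-(n-\xi)\Bigr|\le J .
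\end{equation}
In particular $\xi\le n+J$. Summing \eqref{eq:low} and \eqref{eq:high} over $t$, we arrive at
\begin{equation}\label{eq:Phi}
\Phi=-\beta(n-\xi)-\alpha\xi-\sigma+O(1).
\end{equation}

\medskip\noindent\emph{Step 3: summing over types.}
We count the types with given $\xi$ and $\sigma$.

If $\min\delta_v\le t<\max\delta_v$, then $\kappa,r,\rho\ge1$ and $\sigma_t\ge1/2$. If $\min\delta_v\le t<n$, then $\sigma_t\ge1$. Hence the $\delta_v$ differ by at most $2\sigma$ and are all at least $n-\sigma$. It follows that $\delta_v=n+\xi/(J-1)+O(\sigma)$ for every $v$.

If $t<n$ and at least three leaves are low, then $\kappa\ge1$ or $\rho\ge3$, so $\sigma_t\ge1$. Hence all the $\lambda_j$ except the two smallest lie in $[n-\sigma,n]$. Since $\rho\ge1$ for $t\ge\min\lambda_j$, inequality \eqref{eq:sumrho} leaves at most $n+J+1-\xi$ values for the smallest. By \eqref{eq:balance}, the remaining one has $O(1)$ values.

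So there are $\ll(1+\sigma)^{2J}(n+J+1-\xi)$ such types. By \eqref{eq:Phi}, the total weight is
\begin{equation}\label{eq:total}
\ll N^{\beta J}\sum_{\sigma}(1+\sigma)^{2J}2^{-\sigma}
\sum_{\xi=0}^{n+J}(n+J+1-\xi)\,2^{-\beta(n-\xi)-\alpha\xi}.
\end{equation}
The first sum converges. The second is $O(2^{-\alpha n})$ if $\alpha<\beta$, is $O((n+1)^22^{-\beta n})$ if $\alpha=\beta$, and is $O((n+1)2^{-\beta n})$ if $\alpha>\beta$. In each case it is $O(\Psi(N))$.

\medskip\noindent\emph{Step 4: trees that are not chains.}
If the internal nodes do not form a chain, there are two disjoint nodes $u,v$ with two leaves each. We claim that $\sigma_t\ge1/2$ whenever
\begin{equation}\label{eq:range}
\min\lambda_j\le t<\max(n,\max\delta_w),
\end{equation}
where $w$ runs over internal nodes. In this range $\rho\ge1$. If $\kappa\ge1$, the claim follows from \eqref{eq:low} or \eqref{eq:high}. If $\kappa=0$, list $u$ and $v$ first in \eqref{eq:Et}. Then
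\[
\rho_u+\rho_v\le\min(\rho,4)\le\min(\rho,2)+\min(\rho,3)-1,
\]
so \eqref{eq:Et} improves by $1$, and $\sigma_t\ge1$.

By \eqref{eq:balance}, $\max\delta_w\ge\frac{J}{J-1}\min\lambda_j-O(1)$. Whether or not $\min\lambda_j\le n(J-1)/J$, the range \eqref{eq:range} therefore has length at least $n/J-O(1)$. Thus $\sigma\ge n/(2J)-O(1)$, and the first sum in \eqref{eq:total} is $O(N^{-1/(3J)})$.

\medskip\noindent\emph{Step 5: common factors.}
Dividing $m$ by $d=\gcd(m)$ preserves its gluing trees. The vectors with a given $d\le N$ have weight
\[
\ll d^{(\beta-1)J}(N/d)^{\beta J}\Psi(N/d)\le d^{\alpha-J}N^{\beta J}\Psi(N).
\]
For vectors that are not free there is a further factor $(N/d)^{-1/(3J)}$. In both cases the sum over $d$ converges. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Call a pair $(p,q)$ \emph{good} if $\gcd(p,q)=1$ and both $\phi(p)/p$ and $\phi(q)/q$ are at least $e^{-20}$. The proportion of integers in $[P,2P)$ divisible by a prime $\pi$ is at most $2/\pi$, and tends to $1/\pi$ as $P\to\infty$. Hence the proportion of pairs in $[P,2P)\times[Q,2Q)$ that are not coprime is at most $\sum_\pi\pi^{-2}+o(1)<1/2$ for large $P,Q$. The mean of $\log(p/\phi(p))$ is at most $\sum_\pi2/(\pi(\pi-1))\le2$, so it exceeds $20$ for at most a tenth of the values of $p$. We can therefore fix a power of two $U_0\ge\max(2,h_0)$ such that at least $3/10$ of the pairs are good whenever $P,Q\ge U_0$.

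Let $Y\asymp N$ be a power of two. Choose powers of two $U,V,W$ with
\begin{equation}\label{eq:UVW}
U\ge U_0,\qquad V,W\ge U,\qquad VWU^{J-3}=Y .
\end{equation}
Put $P_2=V$ and $Q_2=W$, and put $P_j=U$ and $Q_j=8P_{j-1}Q_{j-1}$ for $j\ge3$. For $2\le j\le J$ choose a good pair $(p_j,q_j)\in[P_j,2P_j)\times[Q_j,2Q_j)$, and define
\[
a^{(1)}=(1),\qquad a^{(j)}=(p_ja^{(j-1)},\,q_j),\qquad m=a^{(J)} .
\]

We claim that the entries of $a^{(j-1)}$ are less than $q_j$, and that $\langle a^{(j-1)}\rangle$ contains every integer from $q_j$ on. This is clear for $j=2$. Assume it for $j$. Any integer $y\ge2p_jq_j$ can be written as $kq_j+p_jy'$ with $0\le k<p_j$, and then $y'>q_j$, so $y\in\langle a^{(j)}\rangle$. The entries of $a^{(j)}$ are less than $2p_jq_j$. Since $q_{j+1}>2p_jq_j$, the claim follows.

Each $a^{(j)}$ is primitive, and $q_j\in\langle a^{(j-1)}\rangle$. So the nodes $\{1,\dots,j\}$ form a gluing tree, and $m$ is free. By induction, no entry of $a^{(j)}$ is redundant. Indeed, $q_j$ is not a multiple of $p_j$. In a representation of any other entry, the coefficient of $q_j$ is a multiple of $p_j$, and it must vanish because that entry is less than $p_jq_j$.

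The pairs $(p_j,q_j)$ can be recovered from $m$, because $\gcd(m_1,\dots,m_j)=p_{j+1}\cdots p_J$. Thus different choices, including different $(U,V,W)$, give different vectors. Each $m_j$ is a product of fewer than $J$ members of good pairs, so $m_j\ge h_0$ and $\phi(m_j)\ge e^{-20J}m_j$.

For $j\ge3$ we have $Q_j\asymp VWU^{j-3}$. Consequently
\[
m_1\asymp VU^{J-2},\qquad m_2\asymp WU^{J-2},\qquad m_j\asymp Y\quad(j\ge3).
\]
All entries are $O(Y)$, so they are at most $N$ if $Y/N$ is small enough. Their product is $\asymp(YU)^{J-1}$. The number of vectors for given $U,V,W$ is
\[
\gg\prod_{j=2}^JP_jQ_j\asymp(VW)^{J-1}U^{\binom{J-1}{2}}=Y^{J-1}U^{(J-1)(1-\alpha)} .
\]
For each $U\ge U_0$ with $U^{J-1}\le Y$, condition \eqref{eq:UVW} allows $1+\log_2(Y/U^{J-1})$ pairs $(V,W)$. The total weight is therefore
\begin{equation}\label{eq:lower}
\gg N^{\beta(J-1)}\sum_U\bigl(1+\log_2(Y/U^{J-1})\bigr)\,U^{(J-1)(\beta-\alpha)} .
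\end{equation}
If $\alpha<\beta$, the last term of the sum is $\gg N^{\beta-\alpha}$. If $\alpha>\beta$, the first term is $\gg\log N$. If $\alpha=\beta$, the sum is $\gg\log^2N$. In each case the total is $\gg N^{\beta J}\Psi(N)$. \qed

\subsection{Proof of Corollary~\ref{cor:semigroups}}\label{app:semigroups}

Take $\beta=1$, so that all weights equal $1$. Each semigroup corresponds to $J!$ orderings of its minimal generators. Part (a) and its assertion about free semigroups follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.

For (b), let the Frobenius number be $F\le N$. Every minimal generator is at most $2F+1$. The rational function \eqref{eq:hilbert} at the root has degree $F$, so $\sum D_v=F+\sum m_j\le4JN$. Apply Appendix~\ref{app:upper} with $4JN$ in place of $N$. Only $\xi=0$ occurs, so \eqref{eq:total} gives $O(N^{J-1}\log N)$ semigroups. Step 4 gives the extra factor for those that are not free.

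For the lower bound take $U=U_0$ in Appendix~\ref{app:lower}. By \eqref{eq:lower} this gives $\gg N^{J-1}\log N$ semigroups. Their Frobenius numbers are less than $2p_Jq_J=O(Y)$, which is at most $N$ if $Y/N$ is small enough. \qed

\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}

Subtracting $1$ from each unknown, we work with nonnegative solutions. Let $\mathcal I$ be the toric ideal of $m$ in $R=\mathbb Q[z_1,\dots,z_J]$, graded by $\deg z_j=m_j$. Suppose that $k$ moves connect all large fibers, and let their binomials generate $\mathcal I'$. Then $\mathcal I/\mathcal I'$ has finite length, so $\mathcal I'$ has height $J-1$ and $k\ge J-1$. If $k=J-1$, then $R/\mathcal I'$ is Cohen--Macaulay of dimension one and has no nonzero submodule of finite length. Hence $\mathcal I'=\mathcal I$, and $m$ is a complete intersection.

It remains to find $J$ moves that always work. For $2\le j\le J$ let
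\[
w_j=(m_1+\dots+m_{j-1})e_j-m_j(e_1+\dots+e_{j-1})\in L_m,
\]
where the $e_j$ are the unit vectors. Choose a triangular basis $u_1,\dots,u_{J-1}$ of $L_m$, with $u_j$ supported on $\{1,\dots,j+1\}$ and negative in position $j+1$. For $j\ge2$, add a large multiple of $w_j$ to $u_j$. We still have a basis, and each $u_j$ is now positive in position $j$ and negative in the other positions up to $j+1$. Put $u_J=w_J$.

In a large fiber, every point has some large coordinate $y_j$. Subtract $u_j$ until about half of that coordinate is used. If $j<J$, continue in the same way with $u_{j+1},\dots,u_{J-1}$. For large $N$ this leads to a point with all coordinates at least $X=\sum_j\|u_j\|_\infty$. To join two such points, follow the segment between them and round its coordinates in the basis $u_1,\dots,u_{J-1}$, changing one coordinate at a time. The path stays within distance $X$ of the segment, so it stays nonnegative. \qed

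\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

We use the following theorem of \cite{Shapley}. Let $\Delta$ be the simplex of probability vectors on $S$. Let $\mathcal C_T\subseteq\Delta$ be closed sets, indexed by the nonempty $T\subseteq S$, such that each $z\in\Delta$ lies in some $\mathcal C_T$ with $T\subseteq\supp z$. Then there are weights $\theta_T\ge0$ with $\sum_{T\ni j}\theta_T=1$ for all $j\in S$, such that the sets $\mathcal C_T$ with $\theta_T>0$ have a common point.

Let $G$ be the set of coordinatewise minimal elements of $\{u^+:u\in L_m,\ u\ne0\}$. The fiber of any $g\in G$ has another point, so every Markov basis contains, up to sign, a move $u$ with $u^+\le g$. By minimality $u^+=g$. Hence $|G|\le2\mu(m)$. Since $m$ is generic, each $g\in G$ is also the positive part of a move without zero entries.

Let $G_S$ consist of the elements of $G$ supported in $S$. It contains a positive multiple of $e_j$ for each $j\in S$. Therefore
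\[
f(z)=\max_{g\in G_S}\ \min_{j\in\supp g}\frac{z_j}{g_j}
\]
is positive and continuous on $\Delta$. Say that $g$ is \emph{tight} at $z$ if it attains the maximum; then $\supp g\subseteq\supp z$. Let $\mathcal C_T$ be the set of points at which some $g$ with support $T$ is tight. Shapley's theorem gives weights $\theta_T$ and a common point $z$. Put $y=z/f(z)$. Every tight $g$ satisfies $g\le y$, and no $g\in G_S$ satisfies $g_j<y_j$ throughout its support.

We claim that the supports of any two tight elements meet. Otherwise, write them as $u^+$ and $w^+$ for moves $u,w$ without zero entries. On $\supp u^+$ we have $u_j+w_j<u_j\le y_j$, and similarly on $\supp w^+$. All other entries of $u+w$ are negative, and there are such entries because $S$ is proper. Thus $u+w\ne0$, and $(u+w)^+$ dominates an element of $G_S$ that is strictly below $y$ on its support. This is a contradiction.

Let $T_0$ be a largest set with $\theta_{T_0}>0$. By the claim,
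\[
|S|=\sum_T\theta_T|T|\le|T_0|\sum_T\theta_T\le|T_0|\sum_T\theta_T|T\cap T_0|=|T_0|^2 .
\]
This proves the first assertion.

For \eqref{eq:generic}, let $s=\lfloor\sqrt J/e\rfloor$; we may assume $s\ge1$. Every set $S$ of size $s^2$ contains the support of some $g\in G$ with at least $s$ nonzero entries. A fixed such support lies in a uniformly random $S$ with probability at most $(s^2/J)^s\le e^{-2s}$. Hence $2\mu(m)\ge|G|\ge e^{2s}$. \qed

\subsection{Proof of Corollary~\ref{cor:generic}}\label{app:almost}

By \eqref{eq:mass}, each coefficient vector accounts for a proportion $O(N^{-J})$ of the tables. It therefore suffices to take $m$ uniformly from $\{1,\dots,N\}^J$. All norms below are maximum norms.

A primitive vector $u$ of norm $h\le N$ lies in $L_m$ with probability $O(1/(hN))$. Indeed, if $|u_i|=h$, then the other coordinates of $m$ determine $m_i$, and they must satisfy a congruence modulo $h$ that has density $1/h$. Summing over $u$ gives, for $k\ge2$ and $X\le N$,
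\begin{equation}\label{eq:short}
\Pr\bigl(\exists\,u\in L_m:\ 0<\|u\|\le X,\ |\supp u|\le k\bigr)\ll X^{k-1}/N .
\end{equation}

Put $R=N^{1/(J-1)}$ and $Z=N^{1/J^3}$. Outside an event of probability $O(1/Z)$, all $m_j$ are at least $N/Z$ and, by \eqref{eq:short}, all nonzero moves have norm greater than $R/Z$. The lattice $L_m$ has rank $J-1$ and determinant $O(R^{J-1})$. By Minkowski's second theorem its last successive minimum is $O(RZ^{J-2})$. So every point of its real span is within distance $\varrho=O(RZ^{J-2})$ of the lattice.

Let $u$ belong to a minimal Markov basis, and put $D=m\cdot u^+$. Suppose that $D\ge JN(\varrho+1)$. The fiber of $u^+$ then has a point $y$ within distance $\varrho$ of $(D/(Jm_j))_j$, and all entries of $y$ are positive. For $j\in\supp u^+$, the points $u^+-e_j$ and $y-e_j$ lie in a fiber of smaller degree, where $u$ is never applicable. So the other moves join $u^+$ to $y$, and likewise $u^-$ to $y$. This contradicts minimality.

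Hence $D<JN(\varrho+1)$, and $\|u\|\le DZ/N\ll RZ^{J-1}$. By \eqref{eq:short} with $k=J-1$, the probability that a nonzero move of this size has a zero entry is
\[
\ll Z^{(J-1)(J-2)}/R\le1/Z .
\]
So $m$ is generic with probability $1-O(1/Z)$. \qed

\end{document}
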